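\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\up}{\overline{\lambda}}

\title{Sensitivity Analysis for Bottleneck Assignment Problems\\ With and Without Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sensitivity of a bottleneck assignment can be measured by the lexicographically largest intervals within which all weights may vary at once without destroying its optimality. Michael, Wood, Manzie and Shames compute these intervals in $\Oh(n^4)$ time for $n\times n$ weights, provided that certain ties never arise inside their algorithm, and ask how this assumption can be relaxed. We answer the question. One pass through the sorted edges finds the intervals in $\Oh(n^3)$ time whenever their assumption holds, and also whenever the weights are distinct. If each weight may occur twice, the problem is NP-hard and its decision version is $\mathrm{P}^{\mathrm{NP}}$-complete. Arbitrary weights can be handled in $2^{\Oh(n)}$ time, which is optimal up to the constant in the exponent under the Exponential Time Hypothesis. We also treat ties in the related problem of bottleneck edge sensitivity.
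\end{abstract}

\section{Introduction}

A team of agents working in parallel finishes when its slowest member does. The bottleneck assignment problem (BAP) models this situation: each task receives its own agent, and the largest weight among the chosen pairs is minimised.

In practice the weights are estimates, and all of them may be wrong at the same time. It is therefore useful to attach an interval to each weight, such that a given assignment stays optimal as long as every weight stays in its interval. For instance, \citet{wood} use such intervals to decide when approximate path lengths are accurate enough to certify an assignment of robots to goals. Widening one interval can force another to shrink. A natural compromise makes the smallest margin as large as possible, then the second smallest, and so on. We study the complexity of computing these lexicographically largest intervals.

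\subsection{Literature Review}

\citet{sotskov} study the stability radius, which is the largest margin that can be granted uniformly to all weights. Tolerances of single weights in bottleneck problems are computed by \citet{turkensteen}. Set tolerances \citep{jager24,jager26} concern the total change over a set of weights, which is a different objective from ours.

The closest work is that of \citet{michael21}, who build on \citet{michael19} and introduce the lexicographic problem. Their main result, Theorem~4, solves it under the assumption that the auxiliary matrices generated by their algorithm have unique bottleneck edges. Their stated running time for complete $n\times n$ instances is $\Oh(n^4)$. They solve a second problem, on the sensitivity of a bottleneck edge, under a similar assumption, and leave the relaxation of both assumptions open. The first assumption is not merely a matter of general position: Example~\ref{ex:main} shows that it fails on an open set of weight matrices.

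We borrow ideas from two other areas. Comparing two vectors at the lowest level at which they differ is a standard argument in max-min fairness \citep{radunovic}. On special instances our algorithm becomes the ranked pairs rule of \citet{tideman}, which accepts arcs in order unless they close a cycle. \citet{brill} proved that it is NP-complete to decide whether some tie-breaking makes a given candidate win under that rule. As they do, we encode truth values by breaking ties on short cycles. We must in addition keep all ties of size two, and make the lexicographic objective indifferent to these choices until the formula is tested.

For a graph with vertex set $\V$, edge set $\E$ and $m$ tasks, our results are as follows.
\begin{itemize}
\item The lexicographically largest intervals are unique, and can be computed in time $\Oh(|\E|(m+\log|\E|))$, if the weights are distinct or if the assumption of \citet{michael21} holds (Theorems~\ref{thm:main} and~\ref{thm:time}). This covers strictly more instances than their theorem and lowers $\Oh(n^4)$ to $\Oh(n^3)$.
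\item The problem is NP-hard as soon as each weight may occur twice (Theorem~\ref{thm:hard}).
\item Every instance can be solved in $\Oh(4^{|\V|})$ time (Theorem~\ref{thm:exact}). Time $2^{o(|\V|)}$ is impossible under the Exponential Time Hypothesis (Theorem~\ref{thm:hard}).
\item The edge problem is polynomial if the original weights have a unique bottleneck edge, whatever other ties occur, and is NP-hard in general (Theorem~\ref{thm:edge}).
\end{itemize}

\subsection{Organisation of Paper}

Section~\ref{sec:prelim} states the two problems. Section~\ref{sec:edge} deals with the edge problem, and Section~\ref{sec:assign} gives the algorithms for the assignment problem. The fast implementation and the lower bounds are in Section~\ref{sec:complexity}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

Let $\mathcal G=(\V,\E)$ be a bipartite graph without isolated vertices. Its sides are a set $\V_1$ of $n$ agents and a set $\V_2$ of $m$ tasks, with $n\ge m\ge1$. An \emph{assignment} is a matching that covers $\V_2$, and we assume that one exists. For a vector $c$ of extended reals indexed by $\E$, a set $F\subseteq\E$ and an edge $a$, write
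\[
c(F):=\max_{e\in F}c_e,\qquad \beta(c):=\min_{M}c(M),\qquad \beta_a(c):=\min_{M\not\ni a}c(M).
\]
Here $M$ ranges over assignments, $\max\varnothing=-\infty$ and $\min\varnothing=\infty$. An assignment $M$ with $c(M)=\beta(c)$ is a \emph{bottleneck assignment} for $c$, and its heaviest edges are \emph{bottleneck edges} for $c$.

Fix weights $w\in\mathbb R^{\E}$. An \emph{array} $\Lambda=([-\lo_e,\up_e])_{e\in\E}$ consists of $2|\E|$ \emph{bounds} $\lo_e,\up_e\in[0,\infty]$. We write $\lambda_z$ for a bound of either kind. The \emph{endpoints} of $\Lambda$ are
\[
\ell_e:=w_e-\lo_e,\qquad u_e:=w_e+\up_e ,
\]
and a \emph{scenario} is a real vector $c$ with $\ell\le c\le u$. Primes denote the bounds and endpoints of a second array $\Lambda'$.

\begin{definition}[Lexicographic Ordering]
For multisets of equal size, $A\succ B$ if $A$ is lexicographically larger than $B$ when both are sorted in non-decreasing order. Arrays are compared through their multisets of bounds.
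\end{definition}

Equivalently, $A\succ B$ if $A$ has fewer copies of the smallest value whose multiplicities differ. The ordering is therefore preserved when the same multiset is added to both sides.

\begin{problem}\label{prob:assign}
Let $\Pi$ be a bottleneck assignment for $w$. Call an array \emph{allowable} if $\Pi$ is a bottleneck assignment in every scenario. Find a lexicographically largest allowable array.
\end{problem}

\begin{problem}\label{prob:edge}
Let $e^*$ be a bottleneck edge for $w$. Call an array \emph{edge allowable} if $e^*$ is a bottleneck edge in every scenario. Find a lexicographically largest edge allowable array.
\end{problem}

Running times count arithmetic operations and comparisons on weights at unit cost.

\subsection{Exclusive Sets and Exchange Cycles}

Following \citet{michael21}, a set $\mathcal S\subseteq\E\setminus\{a\}$ is \emph{exclusive} for $a$ if it meets every assignment that avoids $a$. Thus $\beta_a(\ell)\ge x$ exactly when $\ell\ge x$ on some exclusive set for $a$. The next lemma is a threshold form of their Theorem~3.

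\begin{lemma}\label{lem:allow}
An array is allowable if and only if $u_a\le\beta_a(\ell)$ for all $a\in\Pi$.
\end{lemma}

\begin{proof}
Suppose that $c(M)<c(\Pi)$ in a scenario $c$, and let $a$ be a heaviest edge of $\Pi$ for $c$. Then $a\notin M$ and $\ell(M)\le c(M)<c_a\le u_a$.

Conversely, suppose that $a\in\Pi\setminus M$ and $\ell(M)<u_a$. Choose a real $c_a\in[w_a,u_a]$ above $\ell(M)$, and for $g\in M$ choose a real $c_g\in[\ell_g,w_g]$ below $c_a$. With the other weights unchanged, $c(M)<c(\Pi)$.
\end{proof}

\begin{definition}[Exchange Digraph]
For an assignment $M$, the digraph $D_M$ has node set $M\cup\{0\}$. A vertex of $\mathcal G$ is represented by the edge of $M$ that covers it, or by $0$ if there is none. Each edge $(i,j)\in\E\setminus M$ is an arc from the representative of agent $i$ to that of task $j$. In addition there is a \emph{free} arc $a\to0$ for each $a\in M$.
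\end{definition}

\begin{lemma}\label{lem:cycle}
Let $a\in M$ and $F\subseteq\E\setminus M$. Then $M\cup F$ contains an assignment avoiding $a$ if and only if $a$ lies on a directed cycle of $D_M$ whose non-free arcs all belong to $F$.
\end{lemma}

\begin{proof}
Given such a cycle, remove its nodes from $M$ and add its non-free arcs. The result is an assignment avoiding $a$.

Conversely, let $M'\subseteq M\cup F$ avoid $a$, and consider the component of $M\triangle M'$ containing $a$. Both matchings cover all tasks. The component is therefore an alternating cycle, or an alternating path from an agent missed by $M$ to an agent missed by $M'$. The former is a cycle of $D_M$ through $a$. The latter is a path from $0$ that visits $a$, and a free arc closes it.
\end{proof}

\section{Bottleneck Edge Sensitivity}\label{sec:edge}

\citet{michael21} suggest handling ties by weight scaling, in the manner of \citet{burkard}. For Problem~\ref{prob:edge} this works once exclusive sets are recognised as cuts. We use the result of \citet{burkard} that a \emph{lexicographic assignment}, which minimises the largest weight, then the second largest, and so on, can be found in polynomial time.

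\begin{theorem}\label{thm:edge}
Problem~\ref{prob:edge} can be solved in polynomial time if $e^*$ is the only heaviest edge of some bottleneck assignment. This holds in particular if $e^*$ is the only bottleneck edge for $w$. Without this condition the problem is NP-hard.
\end{theorem}

\begin{proof}
We first recall the decomposition behind Theorem~1 and Lemma~2 of \citet{michael21}. An array is edge allowable if and only if
\begin{enumerate}
\item[(i)] some assignment $M\ni e^*$ has $u_g\le\ell_{e^*}$ for all $g\in M\setminus\{e^*\}$, and
\item[(ii)] some exclusive set $\mathcal S$ for $e^*$ has $\ell_g\ge u_{e^*}$ for all $g\in\mathcal S$.
\end{enumerate}
Indeed, the two conditions give $c(M)=c_{e^*}=\beta(c)$ in every scenario. If (i) fails, then lowering $e^*$ and raising all other edges far enough gives a scenario in which $e^*$ is heaviest in no assignment. If (ii) fails, the opposite change gives a scenario with $\beta(c)<c_{e^*}$.

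The two conditions involve disjoint sets of bounds, so they can be optimised separately. Bounds are non-negative, so the weights must be at most $w_{e^*}$ on $M$ and at least $w_{e^*}$ on $\mathcal S$. Let $d_1\le\dots\le d_k$ be the gaps $|w_g-w_{e^*}|$ over $M\setminus\{e^*\}$, or over $\mathcal S$. Each constraint says that a bound of $e^*$ and a bound of $g$ sum to at most the gap of $g$. The best values of the bounds involved are therefore
\[
d_1/2,\quad d_1/2,\quad d_2-d_1/2,\quad\dots,\quad d_k-d_1/2,
\]
and bounds involved in neither condition are infinite. In both cases we must thus maximise $(d_1,\dots,d_k,\infty,\infty,\dots)$ lexicographically.

For $M$, add $e^*$ to a lexicographic assignment of the graph obtained by deleting the two ends of $e^*$. Under the hypothesis, the other edges of $M$ are lighter than $e^*$, so $\mathcal S$ is disjoint from $M$. By Lemma~\ref{lem:cycle}, such a set is exclusive exactly when it meets all cycles of $D_M$ through $e^*$. Split the node $e^*$ into a source and a sink. Let $x_1<\dots<x_r$ be the distinct weights that are at least $w_{e^*}$. Give arcs of weight $x_i$ capacity $(|\E|+1)^{r-i}$, and give all other arcs infinite capacity. A finite cut exists because $\beta(w)=w_{e^*}$. A minimum cut has as few arcs of weight $x_1$ as possible, then as few of weight $x_2$, and so on. It is an optimal $\mathcal S$, and the capacities have polynomially many bits.

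For hardness, let $H$ be a bipartite graph with a perfect matching and $m\ge2$ vertices on each side. It is NP-hard to find the least number $k$ of edges that meet all perfect matchings of $H$ \citep{lacroix}. Add an agent, join it to one task by an edge $e^*$, and make all weights equal. Then $e^*$ is a bottleneck edge, and its exclusive sets are the edge sets of $H$ meeting all perfect matchings. By the decomposition above, a solution has exactly $m+k+1$ zero bounds.
\end{proof}

\section{Bottleneck Assignment Sensitivity}\label{sec:assign}

To compare results, we first restate Algorithm~2 of \citet{michael21}. It fixes the bounds one or two at a time. At a given iteration, let $\Lambda(t)$ be obtained by setting every unfixed bound to $t$. For $a\in\Pi$, exclude $a$ itself by putting $B_a[a]=\infty$, and for $g\ne a$ put
\[
B_a[g]:=\sup\{t\in\mathbb R: u_a\le\ell_g\text{ in }\Lambda(t)\}.
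\]
The algorithm selects $a\in\Pi$ minimising $\tau:=\beta(B_a)$. If $\tau=\infty$, it sets all unfixed bounds to $\infty$ and stops. Otherwise it takes a bottleneck edge $f$ for $B_a$, and fixes at $\tau$ those of $\up_a,\lo_f$ that are unfixed. Their Assumption~2 implies the following.

\begin{assumption}\label{ass:old}
At each iteration with $\tau<\infty$, the selected $B_a$ has only one bottleneck edge.
\end{assumption}

\begin{lemma}\label{lem:old}
Under Assumption~\ref{ass:old}, the array $\Lambda'$ returned by this procedure is allowable. Moreover, let $t<\infty$, and let $\Lambda$ be allowable with $\lambda_z\ge\min\{\lambda'_z,t\}$ for all $z$. Then $\lambda_z=t$ whenever $\lambda'_z=t$.
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:old}.
\end{proof}

\subsection{Constructing the Intervals in One Pass}

The procedure above finds the bounds in order of size. We instead process the edges in order of weight, and settle each lower endpoint as soon as its edge is read. Call an ordering $f_1,\dots,f_N$ of $\E$ \emph{sorted} if $w_{f_1}\le\dots\le w_{f_N}$, and let $\E_j:=\{f_1,\dots,f_j\}$.

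In Algorithm~\ref{alg:sweep}, the number $p_a$ is a provisional upper endpoint for $a$. Each new edge is lowered as far as these provisional endpoints permit.

\begin{algorithm}[ht]
\caption{Constructing $\Lambda$ in one pass}\label{alg:sweep}
\KwData{$\mathcal G$, $w$, $\Pi$, and a sorted ordering $f_1,\dots,f_N$}
\KwResult{the endpoints $\ell,u$ of an array $\Lambda$}
$\ell_e\leftarrow\infty$ and $u_e\leftarrow\infty$ for all $e\in\E$\;
\For{$j=1,\dots,N$}{
  $p_a\leftarrow\min\{(w_a+w_{f_j})/2,\ \beta_a(\ell)\}$ for all $a\in\Pi$\;
  $A\leftarrow\{a\in\Pi:$ some assignment $M$ has $f_j\in M$, $a\notin M$, $\ell(M\setminus\{f_j\})<p_a\}$\;
  $\ell_{f_j}\leftarrow\max_{a\in A}p_a$\tcp*{$-\infty$ if $A$ is empty}
}
$u_a\leftarrow\beta_a(\ell)$ for all $a\in\Pi$\;
\end{algorithm}

Let $p_a^j$ and $A_j$ be the values computed in iteration $j$. Let $b_a^j$ be $\beta_a(\ell)$ at the end of that iteration, with $b_a^0=\infty$. An assignment $M$ showing that $a\in A_j$ is a \emph{witness}. Unread edges have $\ell_e=\infty$, so a witness lies in $\E_j$.

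\begin{lemma}\label{lem:mono}
For each $a\in\Pi$,
\begin{equation}\label{eq:chain}
p_a^1\le\dots\le p_a^N\le u_a=b_a^N\le\dots\le b_a^0 .
\end{equation}
The output is an allowable array, and each finite $\ell_f$ equals $u_a$ for some $a\in\Pi$. All endpoints lie in
\[
X:=\{(w_a+w_f)/2: a\in\Pi,\ f\in\E\}\cup\{-\infty,\infty\}.
\]
\end{lemma}

\begin{proof}
The vector $\ell$ only decreases, and hence so does $b_a^j$. We claim that $b_a^j\ge p_a^j$. Consider an assignment $M\not\ni a$ at the end of iteration $j$. If $f_j\notin M$, then $\ell(M)\ge b_a^{j-1}\ge p_a^j$. If $f_j\in M$, then either $\ell(M\setminus\{f_j\})\ge p_a^j$, or $a\in A_j$ and so $\ell_{f_j}\ge p_a^j$. This proves the claim. Both terms of the minimum defining $p_a^{j+1}$ are now at least $p_a^j$, and \eqref{eq:chain} follows.

Let $j_0$ be the first index for which $\E_{j_0}$ contains an assignment. For $j<j_0$ we have $\ell_{f_j}=-\infty$ and $b_a^j=\infty$. For $j\ge j_0$ and $a\in\Pi$ we have $w_{f_j}\ge\beta(w)\ge w_a$, so $p_a^j\le w_{f_j}$, and hence $\ell_{f_j}\le w_{f_j}$. Also $u_a\ge p_a^{j_0}=(w_a+w_{f_{j_0}})/2\ge w_a$. The output is thus an array, and it is allowable by Lemma~\ref{lem:allow}.

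If $\ell_{f_j}=p_a^j$ with $a\in A_j$, the witness gives $b_a^j\le p_a^j$, so $\ell_{f_j}=u_a$ by \eqref{eq:chain}. Finally, a finite value of $\beta_a(\ell)$ is an entry of $\ell$, so by induction all computed values lie in $X$.
\end{proof}

We now compare the output $\Lambda$ with an arbitrary allowable array $\Lambda'\ne\Lambda$. Put
\[
t:=\min\big\{\min\{\lambda_z,\lambda'_z\}:\lambda_z\ne\lambda'_z\big\}<\infty .
\]
Call $z$ a \emph{gain} if $\lambda'_z=t<\lambda_z$, and a \emph{loss} if $\lambda_z=t<\lambda'_z$. At least one gain or loss exists, and the two arrays have the same bounds below $t$. Consequently $\Lambda\succ\Lambda'$ if there is no loss.

\begin{lemma}\label{lem:key}
Every loss is the lower bound of some edge $f$. Moreover, there is an edge $g$ preceding $f$ whose lower bound is a gain, and $f$ and $g$ are both heaviest edges, for $w$, of one assignment.
\end{lemma}

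\begin{proof}
The choice of $t$ gives $\lambda'_z\ge\min\{\lambda_z,t\}$ for all $z$. In terms of endpoints,
\begin{equation}\label{eq:compare}
\ell'_e\le\max\{\ell_e,\,w_e-t\},\qquad u'_e\ge\min\{u_e,\,w_e+t\}\qquad(e\in\E).
\end{equation}

Suppose that an upper bound is a loss. It is finite, so $u_a=w_a+t<u'_a$ for some $a\in\Pi$. Let $j$ be the first index with $b_a^j=u_a$. Then $b_a^{j-1}>u_a\ge p_a^j$, so $p_a^j=(w_a+w_{f_j})/2$, and therefore
\[
w_{f_j}\le 2u_a-w_a=u_a+t .
\]
Since $b_a^j=u_a$, some assignment $M\subseteq\E_j$ avoids $a$ and has $\ell(M)=u_a$. By \eqref{eq:compare}, $\ell'(M)\le u_a<u'_a$. This contradicts Lemma~\ref{lem:allow}.

A loss is therefore the lower bound of some $f=f_j$. Put $x:=\ell_f=w_f-t$, so that $\ell'_f<x$. Choose $a\in A_j$ with $p_a^j=x$, and a witness $M$. From $2x\le w_a+w_f=w_a+x+t$ we get $x\le w_a+t$, and \eqref{eq:chain} gives $x\le u_a$. Hence $u'_a\ge x$ by \eqref{eq:compare}.

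As $\Lambda'$ is allowable, some $g\in M$ has $\ell'_g\ge x$. This edge is not $f$, so it precedes $f$ and has $\ell_g<x$. Now \eqref{eq:compare} forces
\[
x\le\ell'_g\le w_g-t\le w_f-t=x .
\]
Thus $w_g=w_f=w(M)$ and $\lo'_g=t<\lo_g$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Pi$ be a bottleneck assignment for arbitrary real weights $w$.
\begin{enumerate}
\item[(a)] For every sorted ordering, Algorithm~\ref{alg:sweep} returns an allowable array that is contained in no other allowable array. Its smallest bound is the largest possible.
\item[(b)] Problem~\ref{prob:assign} has a solution, and every solution is returned for some sorted ordering.
\item[(c)] Suppose that no assignment has two heaviest edges, as is the case when the weights are distinct, or that Assumption~\ref{ass:old} holds. Then Problem~\ref{prob:assign} has exactly one solution, and it is returned for every sorted ordering.
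\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\Lambda'\ne\Lambda$ be allowable. By Lemma~\ref{lem:key} a loss implies a gain, so there is always a gain. Hence $\Lambda'$ does not contain $\Lambda$. Also, $\Lambda'$ has a bound equal to $t$ and shares all bounds of $\Lambda$ below $t$, so its smallest bound is at most that of $\Lambda$.

(b) Given an allowable $\Lambda'$, sort edges of equal weight by non-increasing $\lo'_e$, and let $\Lambda$ be the output. Suppose that $\Lambda\ne\Lambda'$. A loss would give an edge $g$ preceding an edge $f$ of the same weight with $\lo'_g=t<\lo'_f$, which the ordering excludes. So $\Lambda\succ\Lambda'$. Every allowable array is thus an output or is strictly smaller than one. There are finitely many outputs, and (b) follows.

(c) If no assignment has two heaviest edges, Lemma~\ref{lem:key} excludes all losses. Any output then exceeds every other allowable array.

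Under Assumption~\ref{ass:old}, let $\Lambda'$ be the array of Lemma~\ref{lem:old}, and suppose that an output $\Lambda$ differs from it. The choice of $t$ gives $\lambda_z\ge\min\{\lambda'_z,t\}$ for all $z$, so Lemma~\ref{lem:old} excludes all gains. This contradicts the proof of (a). Hence all outputs equal $\Lambda'$, and by (b) this is the only solution.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses no property of matchings. It applies to the bottleneck problem over any family of non-empty subsets of $\E$, such as paths, spanning trees or arborescences. One has $a\in A_j$ exactly when temporarily setting $\ell_{f_j}=-\infty$ makes $\beta_a(\ell)<p_a^j$. Hence $\Oh(|\Pi||\E|)$ calls to a bottleneck solver suffice.
\end{remark}

\begin{example}\label{ex:main}
\citet{michael21} illustrate their method on
\[
w=\begin{bmatrix}2&91&63\\26&89&93\\48&60&71\end{bmatrix},\qquad \Pi=\{(1,3),(3,2),(2,1)\}.
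\]
The six lightest edges contain no assignment other than $\Pi$, so Algorithm~\ref{alg:sweep} gives them $\ell_e=-\infty$. When $(2,2)$ is read, the provisional endpoints are $76$, $74.5$ and $57.5$. The diagonal is a witness for all three, so $\ell_{(2,2)}=76$. The last two edges also receive $76$, and $u_a=76$ for all $a\in\Pi$. The resulting array is
\[
\begin{bmatrix}
(-\infty,\infty)&[-15,\infty)&(-\infty,13]\\
(-\infty,50]&[-13,\infty)&[-17,\infty)\\
(-\infty,\infty)&(-\infty,16]&(-\infty,\infty)
\end{bmatrix}.
\]
It agrees with theirs, and Theorem~\ref{thm:main} proves that it is optimal.

Assumption~\ref{ass:old}, however, fails here. The first two iterations of the earlier procedure, with $\tau=13$ and $\tau=15$, set $u_{(1,3)}=\ell_{(2,2)}=\ell_{(1,2)}$. The third selects $a=(3,2)$. Both $(2,2)$ and $(1,2)$ are then bottleneck edges for $B_a$, with the common value $u_{(1,3)}-w_{(3,2)}=16$. This equality is created by the procedure itself, and the comparisons leading to it are strict. The tie therefore survives every sufficiently small change of $w$.
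\end{example}

\subsection{Constructing the Intervals for Arbitrary Weights}

By Theorem~\ref{thm:main}(b), an instance in which $k$ edges are involved in ties is solved by at most $k!$ runs of Algorithm~\ref{alg:sweep}. When ties are numerous, dynamic programming over subsets in the style of \citet{held} is faster. Let $\gamma_a(\ell)$ be the minimum, over directed cycles of $D_\Pi$ through $a$, of the largest value of $\ell$ on the non-free arcs of the cycle.

\begin{lemma}\label{lem:gamma}
An array is allowable if and only if $u_a\le\max\{\beta(\ell),\gamma_a(\ell)\}$ for all $a\in\Pi$.
\end{lemma}

\begin{proof}
Clearly $\beta_a(\ell)\ge\beta(\ell)$, and Lemma~\ref{lem:cycle} gives $\beta_a(\ell)\ge\gamma_a(\ell)$. The condition is thus sufficient by Lemma~\ref{lem:allow}.

Conversely, let the array be allowable. For each $a\in\Pi$ and each assignment $M$, either $a\in M$ or $\ell(M)\ge u_a\ge\ell_a$. Hence $\ell(\Pi)=\beta(\ell)$. Lemmas~\ref{lem:allow} and~\ref{lem:cycle} now give $u_a\le\beta_a(\ell)\le\max\{\ell(\Pi),\gamma_a(\ell)\}$.
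\end{proof}

\begin{theorem}\label{thm:exact}
Problem~\ref{prob:assign} can be solved for arbitrary weights in $\Oh(4^{|\V|})$ time.
\end{theorem}

\begin{proof}
A \emph{split} of a node set $S$ of $D_\Pi$ is an ordered partition $(S_1,S_2)$ into non-empty sets with $0\notin S_1$. Its \emph{backward} arcs are those from $S_2$ to $S_1$, and none of them is free. A \emph{hierarchy} on $S$ splits $S$ recursively into singletons. Each of its splits carries a label from $X$, and labels do not increase from a split to the splits below it.

A \emph{candidate} consists of a value $L\in X$, sets $I\subseteq\V_1$ and $J\subseteq\V_2$ with $|I|<|J|$, and a hierarchy on $\Pi\cup\{0\}$. Put $h_f=L$ if $f$ joins $\V_1\setminus I$ to $J$, and $h_f=-\infty$ otherwise. The candidate has the following endpoints.
\begin{itemize}
\item If $f$ is a backward arc of a split with label $x$, then $\ell_f=\max\{h_f,x\}$. Otherwise $\ell_f=h_f$.
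\item If $a\in\Pi$ becomes a singleton at a split with label $x$, then $u_a=\max\{L,x\}$. All other upper endpoints are $\infty$.
\end{itemize}
For now we permit its bounds $w_f-\ell_f$ and $u_f-w_f$ to be negative.

\emph{A candidate with non-negative bounds is allowable.} Every assignment joins some task of $J$ to an agent outside $I$, so $\beta(\ell)\ge L$. A cycle through $a$ uses a backward arc of the first split that separates its nodes. The label of that split is at least the label $x$ at which $a$ becomes a singleton. Hence $\gamma_a(\ell)\ge x$, and Lemma~\ref{lem:gamma} applies.

\emph{Every solution is contained in a candidate.} The endpoints $\ell',u'$ of a solution lie in $X$, by Theorem~\ref{thm:main}(b) and Lemma~\ref{lem:mono}. Take $L=\beta(\ell')$. The edges with $\ell'_f<L$ contain no assignment, so Hall's theorem provides $I,J$ with $h\le\ell'$.

For $|S|\ge2$, let $x(S)$ be the maximum, over splits of $S$, of the smallest $\ell'_f$ on a backward arc. Build the hierarchy from the top using maximising splits. Label each by the smaller of $x(S)$ and the label above it, if any. Then $\ell\le\ell'$.

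Suppose that $x(S)<\infty$. Every non-empty proper subset of $S$ is entered from the rest of $S$ by a free arc if it contains $0$, and otherwise by an arc with $\ell'_f\le x(S)$. These arcs make $S$ strongly connected, so $\gamma_a(\ell')\le x(S)$ for all $a\in S\cap\Pi$. The inequality is trivial if $x(S)=\infty$. Applying it to all split sets containing $a$ shows that $\gamma_a(\ell')$ is at most the label at which $a$ becomes a singleton. Lemma~\ref{lem:gamma} gives $u'_a\le u_a$.

It follows that a lexicographically largest candidate is at least as large as a solution. It therefore has no negative bound, and is itself a solution.

\emph{Finding the largest candidate.} Fix $L,I,J$, which determines the lower bounds on $\Pi$. A hierarchy on $S$ determines the lower bounds of the non-free arcs within $S$ and the upper bounds on $S\cap\Pi$. Let $F(S,x)$ be the largest multiset of these bounds over hierarchies with labels at most $x$. With the initial values $F(\{0\},x)=\varnothing$ and $F(\{a\},x)=\{\max\{L,x\}-w_a\}$, we have
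\[
F(S,x)=\operatorname*{lexmax}_{\substack{(S_1,S_2)\text{ split of }S\\ y\in X,\ y\le x}}
F(S_1,y)\uplus F(S_2,y)\uplus\big\{w_f-\max\{h_f,y\}: f\text{ backward}\big\},
\]
because multiset union $\uplus$ preserves the ordering. The best hierarchy is recovered from $F(\Pi\cup\{0\},\infty)$. There are at most $3^{m+1}$ splits in total and at most $2^{|\V|}$ pairs $(I,J)$. Since $m\le|\V|/2$, the running time is $(2\sqrt3)^{|\V|}|\V|^{\Oh(1)}=\Oh(4^{|\V|})$.
\end{proof}

\section{Computational Complexity}\label{sec:complexity}

We first show that Algorithm~\ref{alg:sweep} needs only a constant number of graph searches for each assigned edge.

\begin{theorem}\label{thm:time}
Given a sorted ordering, Algorithm~\ref{alg:sweep} can be implemented in $\Oh(m|\E|)$ time. The instances of Theorem~\ref{thm:main}(c) are therefore solved in $\Oh(|\E|(m+\log|\E|))$ time, which is $\Oh(n^3)$.
\end{theorem}

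\begin{proof}
We use the standard method of maintaining a maximum matching in a growing subgraph $H$. Direct matched edges from tasks to agents, and all other edges from agents to tasks. Mark the vertices that can be reached from an unmatched agent, and separately those from which an unmatched task can be reached. A new edge $(i,j)$ creates an augmenting path exactly when $i$ has the first mark and $j$ has the second. So, while $H$ contains no assignment, we can test in constant time whether $H\cup\{f\}$ contains one. Between augmentations the marked sets only grow, and the two searches are resumed after each insertion. They are restarted after an augmentation. A sequence of insertions with $r$ augmentations thus costs $\Oh((r+1)|\E|)$.

Starting from the empty graph, insert $f_1,f_2,\dots$ until an assignment $M_0\subseteq\E_{j_0}$ appears. This costs $\Oh(m|\E|)$. The edges before $f_{j_0}$ receive $\ell_e=-\infty$.

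From iteration $j_0$ onwards, keep one such structure for each $a\in\Pi$, on the graph
\[
H_a:=\{g\in\E\setminus\{a\}:\ell_g<p_a\}.
\]
By \eqref{eq:chain}, this graph only grows and never contains an assignment. It always contains the matching $M_0\setminus\{f_{j_0},a\}$, which has size at least $m-2$ and which we use as the starting matching. We have $a\in A_j$ exactly when $f_j\ne a$ and $H_a\cup\{f_j\}$ contains an assignment. Hence $\ell_{f_j}$ is found in $\Oh(m)$ time, and $f_j$ is then inserted into each $H_a$ to which it belongs.

It remains to update $p_a$ to $\min\{x,\beta_a(\ell)\}$, where $x$ is the next midpoint. Insert the edges $g\ne a$ with $p_a\le\ell_g<x$ in non-decreasing order of $\ell_g$. If no assignment appears, the new value is $x$. Otherwise stop at the first edge $g$ that completes an assignment. The new value is then $\ell_g=\beta_a(\ell)$, and by \eqref{eq:chain} it never changes again. In this case rebuild the structure for $H_a$ from the starting matching, and skip all later updates of $p_a$. A last update with $x=\infty$ yields $u_a$. Each structure is built at most twice, with at most two augmentations each time, so it costs $\Oh(|\E|)$ in total.

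To supply the edges in order, keep those with finite $\ell_g$ in a sorted list of buckets, one for each value. Each $a$ has a pointer to the first bucket with value at least $p_a$. By Lemma~\ref{lem:mono} there are at most $m$ buckets. Filing an edge and correcting the pointers therefore takes $\Oh(m)$ time.
\end{proof}

We next show that Theorem~\ref{thm:main}(c) has no polynomial extension to ties of size two, unless $\mathrm P=\mathrm{NP}$. We use two known results. Deciding whether a Boolean formula is satisfiable, with its last variable true in its lexicographically largest satisfying assignment, is $\mathrm P^{\mathrm{NP}}$-complete \citep{krentel}. Under the Exponential Time Hypothesis (ETH), satisfiability of 3-CNF formulas with $k$ clauses cannot be decided in $2^{o(k)}$ time \citep{ipz}.

\begin{theorem}\label{thm:hard}
Restrict Problem~\ref{prob:assign} to complete $m\times m$ instances in which $\Pi$ is the only bottleneck assignment, the weights are positive integers of size $\Oh(m^2)$, and no weight occurs more than twice.
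\begin{enumerate}
\item[(a)] The problem is NP-hard, and under ETH it cannot be solved in $2^{o(m)}$ time.
\item[(b)] Deciding whether some solution has $\lo_f=\infty$, for a given edge $f$, is $\mathrm P^{\mathrm{NP}}$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: instances on which Algorithm~\ref{alg:sweep} rejects cycles.}
Index both agents and tasks by a set of $m\ge3$ nodes, two of which are called $s$ and $s'$. Let $\Pi$ be the diagonal, and regard the other edges as arcs. Any other assignment consists of one or more disjoint directed cycles, completed by diagonal edges. Choose the weights as follows.
\begin{itemize}
\item The diagonal has weights $1,\dots,m$.
\item The arcs $s\to v$ and $v\to s'$, for $v\ne s,s'$, have weights $m+1,\dots,3m-4$.
\item The arc $s'\to s$ has weight $3m$.
\item All other arcs, called \emph{late}, have weights above $4m$.
\end{itemize}
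Then $\Pi$ is the only bottleneck assignment. The arcs before $s'\to s$ form no cycle, so all edges before it receive $\ell_e=-\infty$. The arc $s'\to s$ puts every node on a cycle, and so receives $\ell_e=(m+3m)/2=2m$. Now $\beta_a(\ell)=2m$ for all $a\in\Pi$. The next iteration has $p_a=2m$, and by \eqref{eq:chain} all later values of $p_a$, as well as $u_a$, equal $2m$.

Call an arc \emph{accepted} if it receives $\ell_e=-\infty$, and \emph{rejected} otherwise. A late arc $f$ is rejected exactly when it closes a cycle with previously accepted arcs, and then $\lo_f=w_f-2m$. By Theorem~\ref{thm:main}(b), the solutions come from the sorted orderings that reject as few arcs of the first late weight as possible, then as few of the second, and so on.

\emph{Step 2: encoding a formula.}
Let $\varphi$ be a CNF formula in $x_1,\dots,x_r$. We may assume that each clause is non-empty and lists distinct variables in increasing order of index. Besides $s,s'$, we create two nodes $q,q'$ and the following gadgets.

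Each literal $\xi$ has nodes $\xi^-,\xi^+$, a \emph{switch} arc $\xi^-\to\xi^+$, and a \emph{fixed} arc $\xi^+\to(\neg\xi)^-$. A \emph{probe} of $\xi$ consists of two new nodes $y,y'$, fixed arcs $\xi^+\to y$ and $y'\to\xi^-$, and a \emph{probe arc} $y\to y'$.

For each clause $\xi_1\vee\dots\vee\xi_k$, create a probe $(y_i,y_i')$ of each $\xi_i$, and add the fixed arcs
\[
q\to y_1,\qquad y_i'\to y_{i+1}\quad(i<k),\qquad y_k'\to q' .
\]
Give each of these probes a \emph{twin}, which is a new probe of $\neg\xi_i$. Finally, for each variable $x_i$ create one further probe of $\neg x_i$, and call its probe arc $g_i$.

Assign consecutive weights, starting from $4m+1$, in the following order:
\begin{enumerate}
\item the fixed arcs, one per weight;
\item the two switches of each variable, which share a weight;
\item the probe arcs of each clause probe and its twin, which share a weight;
\item the \emph{test} arc $q'\to q$;
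\item the arcs $g_1,\dots,g_r$, one per weight;
\item all remaining late arcs, one per weight.
\end{enumerate}
The instance has the required form, and $m$ is linear in the size of $\varphi$.

\emph{Step 3: the run for an arbitrary sorted ordering.}
Before group 6, no accepted arc enters $s$ or leaves $s'$, so these two nodes can be ignored. The \emph{block} of a variable consists of the nodes of its two literals and of all their probes. List $q$, then the blocks in order of index, then $q'$. Every arc of groups 1--3 stays within a block or goes forward in this list. All cycles of these arcs therefore lie within blocks. Within a block, the only cycles are the 4-cycle through both switches, and the 4-cycles through a probe of a literal and the switch of that literal.

Hence all fixed arcs are accepted. Of the two switches of a variable, exactly the one read first is accepted. Call its literal \emph{true}. Every truth assignment arises from some ordering. In group 3, a probe arc of $\xi$ is rejected exactly when $\xi$ is true, so exactly one arc of each pair is rejected. All orderings thus reject the same number of arcs of each weight in groups 1--3.

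The test arc is rejected exactly when the accepted arcs contain a path from $q$ to $q'$. Such a path begins with the arc to the node $y_1$ of some clause. It can leave $y_i$ only by the probe arc, which is accepted exactly when $\xi_i$ is false. In that case the switch of $\xi_i$ is rejected, so $\xi_i^-$ is a dead end, and the path must continue along the same clause. The test arc is therefore accepted exactly when every clause has a true literal.

In group 5, the only arc leaving the head of $g_i$ goes to $(\neg x_i)^-$, and the only arc leaving that node is its switch. Hence $g_i$ is rejected exactly when this switch is accepted. In other words, $g_i$ is accepted exactly when $x_i$ is true.

\emph{Step 4: conclusions.}
By Steps 1 and 3, a solution accepts the test arc if and only if $\varphi$ is satisfiable. Since $m$ is linear in the size of $\varphi$, this proves (a). If $\varphi$ is satisfiable, every solution accepts $g_i$ exactly when $x_i$ is true in the lexicographically largest satisfying assignment.

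Given any formula $\psi(x_1,\dots,x_k)$, form the satisfiable formula $(x_0\wedge\psi)\vee(\neg x_0\wedge\neg x_k)$, with $x_0$ most significant. Convert it to CNF with one auxiliary variable per gate, and place these variables last. Then $x_k$ is true in its largest satisfying assignment exactly when $\psi$ is a positive instance of Krentel's problem. Taking $f$ to be the group 5 arc of $x_k$ proves hardness in (b).

For membership, note that the finite bounds of an output are half-integers no larger than the range of the weights. Its sorted list of bounds can be encoded, preserving order, as an integer with polynomially many bits. Binary search with an NP oracle that guesses a sorted ordering finds the largest such integer. By Theorem~\ref{thm:main}(b), one more query decides whether some solution has $\lo_f=\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Ties created during the computation are no obstacle to bottleneck assignment sensitivity, but ties in the input are. With distinct weights, the lexicographically largest intervals are unique and one pass finds them in cubic time. With weights tied in pairs, exponential time is necessary under ETH, and exponential time suffices for all weights. Weight scaling does resolve ties in the edge problem when the bottleneck edge is unique, but it cannot give a polynomial algorithm for the assignment problem unless $\mathrm P=\mathrm{NP}$. We do not claim that the cubic bound, or the base of the exponential in Theorem~\ref{thm:exact}, is best possible.

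\appendix
\section{Proof of Lemma~\ref{lem:old}}\label{app:old}

At any iteration, and for $g\ne a$, we have $B_a[g]\ge t$ exactly when $u_a\le\ell_g$ in $\Lambda(t)$. By Lemma~\ref{lem:allow}, an array $\Lambda(t)$ with $t\ge0$ is therefore allowable exactly when $t\le\tau$. Initially $\Lambda(0)$ is allowable, so $\tau\ge0$. Fixing bounds at $\tau$ does not change $\Lambda(\tau)$. Hence the successive values of $\tau$ are non-decreasing, which is Lemma~3 of \citet{michael21}.

An entry $B_a[f]$ is finite only if $\up_a$ or $\lo_f$ is unfixed. Each iteration with finite $\tau$ thus fixes a bound, and the procedure stops. At the last iteration $\Lambda(t)$ is allowable for every real $t\ge0$. Each scenario of $\Lambda'$ is a scenario of one of these arrays, so $\Lambda'$ is allowable.

Now let $\lambda'_z=t<\infty$. Consider the iteration that fixes $z$, with selected edges $a$ and $f$ and with $\tau=t$. Bounds fixed earlier are at most $t$, and all other bounds of $\Lambda'$ are at least $t$. So $\Lambda(t)$ is obtained from $\Lambda'$ by truncating every bound at $t$. By hypothesis, $\Lambda$ contains $\Lambda(t)$.

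Let $M$ be a bottleneck assignment for $B_a$. It avoids $a$, and by Assumption~\ref{ass:old} its only heaviest edge for $B_a$ is $f$. In $\Lambda(t)$ we therefore have $\ell_f=u_a$, and $\ell_g<u_a$ for all $g\in M\setminus\{f\}$. The strict inequalities persist in $\Lambda$. If $\up_a$ or $\lo_f$ were larger in $\Lambda$ than in $\Lambda(t)$, then $\Lambda$ would have $\ell(M)<u_a$, contrary to Lemma~\ref{lem:allow}. Since $z$ is one of these two bounds, $\lambda_z=t$. \hfill$\square$

\end{document}
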